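# A SHORT CONVERGENCE PROOF FOR EVENT-TRIGGERED RESOURCE ALLOCATION, WITH A CORRECTION TO THE TRIGGER RULE

Claude

*Autonomous unpublished manuscript*

This paper revisits the theorem of Yu, Deng, Zhou and Zeng on distributed resource allocation with event-triggered communication and gradient measurement. The graph is undirected and connected, the costs are strongly convex with Lipschitz gradients, and the state-dependent trigger gains are small. A two-agent example shows that the theorem is false as printed, because two threshold terms need not vanish at the optimum. We prove its conclusions, exponential convergence and absence of Zeno behavior, when these terms vanish there, and for all such costs and graphs when the terms are multiplied by any decaying exponential. In general, the unmodified rule is Zeno-free and gives exponential convergence to a ball around the optimum. All the convergence results come from one short argument, which compares the algorithm with a fixed linear system.

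*Keywords:* resource allocation, event-triggered strategy, multi-agent systems, exponential convergence

*Classification:* 37N40, 90C25, 93A14

## 1. INTRODUCTION

In distributed resource allocation, the agents of a network divide a fixed resource at least total cost, using only local data and messages from their neighbors. The problem has a long history (see [5, 10]). For example, Yi, Hong and Liu [11] gave continuous-time algorithms that need no coordinated initialization, and proved exponential convergence for strongly convex costs without local constraints. For related saddle-point dynamics, [4] obtained input-to-state stability and a self-triggered implementation, and [7] obtained exponential stability from an explicit Lyapunov function with cross terms.

Such algorithms evaluate gradients and exchange messages continuously. Event-triggered strategies (see [8, 9]) do so only when a stored value has become too inaccurate. Yu, Deng, Zhou and Zeng [12] equipped the algorithm of [11] with one trigger for gradients and another for messages. Their main result, [12, Theorem 3.4], asserts exponential convergence to the optimum without Zeno behavior, for suitable positive parameters. Its proof, the only one we know of, follows [11]. It changes coordinates, differentiates a Lyapunov function with three weights, estimates seven groups of terms, and treats the two triggers separately to exclude Zeno behavior.

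The aim of this paper is a simpler proof. The statement also needs a correction, so there are two contributions.

(i) We replace the computation in [12] by a structural observation. The algorithm differs from a fixed stable linear system only by sampling errors and by a term controlled by the allocation error. The allocation error is in turn dissipated by the squared distance to equilibrium. This gives a Lyapunov function with one weight, with no change of coordinates and no estimates of individual Laplacian cross terms. One further inequality excludes Zeno behavior for both triggers.

(ii) We show that [12, Theorem 3.4] cannot be proved as printed: for one two-agent problem and one initial state, it fails for every choice of positive parameters. Under the assumptions of [12] and for small gains, we prove its entire conclusion after multiplying two threshold terms by $e^{-\nu t}$, with any $\nu>0$. The same proof covers the printed rule $\nu=0$. There it gives Zeno-freeness and convergence to a ball, whose radius is zero if the two terms vanish at equilibrium.

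The underlying ideas are known. Combining a dissipation inequality with a detectability estimate appears in Angeli [1], and Praly [6] makes weak Lyapunov functions strict by adding the Lyapunov function of an observer. Our comparison with a linear system is an instance of this device. The eigenvector test in Lemma 3.3 is standard for saddle-point matrices [2]. Treating sampling errors as inputs follows Tabuada [9], and the handling of decaying thresholds follows Seyboth, Dimarogonas and Johansson [8]. No result of these papers, or of [12], is assumed.

Section 2 states the problem. Section 3 presents the algorithm and proves the theorem. Section 4 gives the counterexamples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced operator norm. We write $(u,v,w)$ for stacked column vectors and $v_i\in\mathbb R^m$ for the $i$th block of $v\in\mathbb R^{Nm}$. The all-ones vector in $\mathbb R^n$ is $1_n$.

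## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Graph theory

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with weights $a_{ij}=a_{ji}\ge0$, positive exactly on the edges. Its Laplacian acts on $\mathbb R^{Nm}$ by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. It is symmetric, and

$$v^TLv=\tfrac12\sum_{i,j}a_{ij}\|v_i-v_j\|^2\ge0 .$$

If $\mathcal G$ is connected, $\ker L$ therefore consists of the vectors with equal blocks. The range of $L$ is then

$$\mathcal R=(\ker L)^\perp=\Big\{w:\sum_i w_i=0\Big\},$$

and $L$ is invertible on $\mathcal R$ (see [3] for background).

### 2.2. Problem statement

Agent $i$ has a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource $d_i\in\mathbb R^m$. The problem is

$$\min_{x\in\mathbb R^{Nm}}F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=\sum_{i=1}^N d_i. \tag{1}$$

The assumptions are those of [12], with constants chosen common to all agents.

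**Assumption 2.1.** $\mathcal G$ is connected.

**Assumption 2.2.** Each $f_i$ is differentiable, and there are $\omega,\theta>0$ such that, for all $i$ and all $u,v\in\mathbb R^m$,

$$(u-v)^T\big(\nabla f_i(u)-\nabla f_i(v)\big)\ge\omega\|u-v\|^2,\qquad\|\nabla f_i(u)-\nabla f_i(v)\|\le\theta\|u-v\|.$$

**Remark 2.3.** Both inequalities pass to $F$. In particular $F$ is strongly convex, so it has a unique minimizer $x^*$ on the feasible set $d+\mathcal R$.

## 3. DISTRIBUTED OPTIMIZATION ALGORITHM

Let $\hat x_i$ be the value of $x_i$ at the latest gradient measurement of agent $i$. Let $\hat y_i,\hat z_i$ be the values of its auxiliary variables $y_i,z_i\in\mathbb R^m$ at its latest broadcast. Every agent measures and broadcasts at $t=0$. The algorithm of [12] is

$$\dot x=-\nabla F(\hat x)-y,\qquad\dot y=-L\hat y+L\hat z+x-d,\qquad\dot z=-L\hat y. \tag{2}$$

The sampling errors are $e_x=\hat x-x$, $e_y=\hat y-y$ and $e_z=\hat z-z$, with blocks $e_x^i,e_y^i,e_z^i$. The trigger functions are

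$$\begin{aligned}
g_x^i&=\|e_x^i\|-\alpha\beta_1e^{-\nu t}\|(L\hat x)_i\|-\beta_2e^{-\gamma t},\\
g_y^i&=\|e_y^i\|-\alpha\beta_3\|(L\hat y)_i\|-\beta_4e^{-\gamma t},\\
g_z^i&=\|e_z^i\|-\alpha\beta_5e^{-\nu t}\|(L\hat z)_i\|-\beta_6e^{-\gamma t},
\end{aligned} \tag{3}$$

where $\alpha,\gamma,\beta_2,\beta_4,\beta_6>0$ and $\nu,\beta_1,\beta_3,\beta_5\ge0$. After a measurement, agent $i$ measures again at the infimum of the later times with $g_x^i>0$. After a broadcast, it broadcasts again at the infimum of the later times with $g_y^i>0$ or $g_z^i>0$.

**The rule printed in [12] is the case $\nu=0$.** Taking $\nu>0$ requires no additional information from neighbors.

**Remark 3.1.** Events due at the same instant are executed together. An update may set off others at that instant, but each occurs at most once, since a reset makes the corresponding trigger functions negative. Between events, (2) is linear with constant forcing. An execution thus exists on $[0,T)$, where $T$ is the first accumulation point of event times, or $T=\infty$ if there is none. *Zeno behavior* means $T<\infty$.

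We need two lemmas. The first provides the equilibrium.

**Lemma 3.2.** Under Assumptions 2.1 and 2.2, for every $z(0)$ there are $y^*,z^*$ with

$$y^*=-\nabla F(x^*),\qquad Ly^*=0,\qquad Lz^*=d-x^*,\qquad z(0)-z^*\in\mathcal R. \tag{4}$$

*Proof.* As $x^*$ minimizes $F$ on $d+\mathcal R$, we have $\nabla F(x^*)\in\mathcal R^\perp=\ker L$. Take $z^*=z(0)+w$, where $w\in\mathcal R$ solves $Lw=d-x^*-Lz(0)\in\mathcal R$. □

The second concerns the algorithm without sampling, for the single cost $F(x)=\frac12\|x\|^2$. Its linear part is the operator

$$M(u,v,w)=(-u-v,\;u-Lv+Lw,\;-Lv)\quad\text{on}\quad\mathcal H=\mathbb R^{Nm}\times\mathbb R^{Nm}\times\mathcal R.$$

**Lemma 3.3.** Under Assumption 2.1, there is a symmetric positive definite operator $S$ on $\mathcal H$ with $q^TSMq=-\|q\|^2$ for all $q\in\mathcal H$.

*Proof.* Suppose that $Mq=\mu q$ with $\operatorname{Re}\mu\ge0$ and $q=(u,v,w)$ in the complexification of $\mathcal H$. Then

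$$0\le\operatorname{Re}\langle q,Mq\rangle=-\|u\|^2-\langle v,Lv\rangle,$$

so $u=0$. The first component of $Mq=\mu q$ gives $v=0$. The second gives $Lw=0$, hence $w=0$. All eigenvalues of $M$ therefore have negative real part. So $S=2\int_0^\infty(e^{tM})^Te^{tM}\,dt$ converges, is positive definite, and satisfies $M^TS+SM=-2I$. □

Write $p=(\bar x,\bar y,\bar z)=(x-x^*,\,y-y^*,\,z-z^*)$, and put

$$\begin{gathered}
\sigma=\alpha\|L\|\max\{\beta_1,\beta_3,\beta_5\},\qquad b=\sqrt N(\beta_2+\beta_4+\beta_6),\\
\delta=\alpha\big(\beta_1\|Lx^*\|+\beta_5\|d-x^*\|\big).
\end{gathered}$$

By (4), $\delta$ measures the state-dependent part of the printed thresholds at equilibrium.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, there are $\sigma_0,\rho,C>0$, depending only on $L,\omega,\theta$, with the following property. If $\sigma\le\sigma_0$, then from every initial state the scheme (2)–(3) is free of Zeno behavior, and for all $t\ge0$,

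$$\|p(t)\|\le C\psi(t),\qquad\psi(t):=\big(\|p(0)\|+b\big)e^{-\min\{\gamma,\rho\}t}+\delta e^{-\min\{\nu,\rho\}t}. \tag{5}$$

In particular:

(a) If $\nu>0$ or $\delta=0$, then $x_i(t)\to x_i^*$ exponentially for every $i$.

(b) If $\nu=0$, then $x(t)$ converges exponentially to the closed ball of radius $C\delta$ about $x^*$.

*Proof.* With $S$ from Lemma 3.3, set

$$\begin{gathered}
s=\|S\|,\qquad\ell=1+\theta+2\|L\|,\qquad k=\frac{s^2\ell^2}{\omega},\qquad K=(s+k)\ell,\\
\sigma_0=\frac1{1+4K},\qquad\rho=\frac1{4(s+k)}.
\end{gathered}$$

Let $E=(e_x,e_y,e_z)$. We work on $[0,T)$, where $p$ is continuous and piecewise smooth. Relations involving $E$ or derivatives are meant outside event times.

**Step 1: Comparison with the linear system.**

We have $p(t)\in\mathcal H$, because $\bar z(0)\in\mathcal R$ and $\dot z\in\mathcal R$. By (2) and (4),

$$\dot p=Mp+(\bar x-h,0,0)+r, \tag{6}$$

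where

$$h=\nabla F(x)-\nabla F(x^*),\qquad r=\big(\nabla F(x)-\nabla F(\hat x),\;Le_z-Le_y,\;-Le_y\big)\in\mathcal H.$$

The Lipschitz bound gives $\|\bar x-h\|\le\ell\|\bar x\|$ and $\|r\|\le\ell\|E\|$. Lemma 3.3 and strong convexity give, respectively,

$$\begin{aligned}
p^TS\dot p&\le-\|p\|^2+s\ell\|p\|\|\bar x\|+s\ell\|p\|\|E\|,\\
p^T\dot p&=-\bar x^Th-\bar y^TL\bar y+p^Tr\le-\omega\|\bar x\|^2+\ell\|p\|\|E\|.
\end{aligned}$$

Add $k$ times the second line to the first. Since $s\ell\|p\|\|\bar x\|-s^2\ell^2\|\bar x\|^2\le\frac14\|p\|^2$, the function $V=\frac12p^T(S+kI)p$ satisfies

$$\dot V\le-\tfrac34\|p\|^2+K\|p\|\|E\|,\qquad\frac k2\|p\|^2\le V\le\frac{\|p\|^2}{8\rho}. \tag{7}$$

**Step 2: The convergence estimate.**

Between events, all $3N$ trigger functions are nonpositive. The triangle inequality, the identity $(\hat x,\hat y,\hat z)=(x^*,y^*,z^*)+p+E$ and (4) give

$$\begin{aligned}
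\|E\|&\le\alpha\big\|(\beta_1e^{-\nu t}L\hat x,\;\beta_3L\hat y,\;\beta_5e^{-\nu t}L\hat z)\big\|+be^{-\gamma t}\\
&\le\sigma\|p+E\|+\delta e^{-\nu t}+be^{-\gamma t}\\
&\le\sigma_0\big(\|p\|+\|E\|\big)+\psi.
\end{aligned}$$

By the choice of $\sigma_0$, it follows that

$$K\|E\|\le\tfrac14\|p\|+(K+1)\psi. \tag{8}$$

Insert (8) into (7), and put $c=2(K+1)^2/\rho$. Then

$$\dot V\le-\tfrac12\|p\|^2+(K+1)\psi\|p\|\le-\tfrac38\|p\|^2+2(K+1)^2\psi^2\le-3\rho V+\rho c\psi^2.$$

Since $\dot\psi\ge-\rho\psi$, the function $W=V-c\psi^2$ satisfies $\dot W\le-3\rho W$. Also $W(0)\le0$, because $\psi(0)\ge\|p(0)\|$ and $c\ge1/(8\rho)$. Hence $W\le0$, which gives (5) on $[0,T)$ with $C=\sqrt{2c/k}$.

**Step 3: Exclusion of Zeno behavior.**

By (5), (6) and (8), there is a constant $C'>0$ with $\|\dot p\|\le C'\psi$ on $[0,T)$. Let $t$ and $t+\tau$ be consecutive measurements, or consecutive broadcasts, of one agent. By (3), one of the errors reset at $t+\tau$ has reached norm at least $\beta_0e^{-\gamma(t+\tau)}$, where $\beta_0=\min\{\beta_2,\beta_4,\beta_6\}$. That error is a block of $p(t)-p(t+\tau)$. As $\psi$ is nonincreasing,

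$$\beta_0e^{-\gamma(t+\tau)}\le\|p(t+\tau)-p(t)\|\le C'\psi(t)\,\tau. \tag{9}$$

If $T$ were finite, every such gap would be at least $\beta_0e^{-\gamma T}/(C'\psi(0))$. Each of the $2N$ event sequences would then have finitely many terms in $[0,T)$, contradicting the definition of $T$. So $T=\infty$, and (a) and (b) follow from (5). □

**Remark 3.5.** Suppose in addition that $\gamma\le\rho$, and that $\nu\ge\gamma$ or $\delta=0$. Then $\psi(t)\le\psi(0)e^{-\gamma t}$, and (9) gives $\tau e^{\gamma\tau}\ge\beta_0/(C'\psi(0))$. The gaps between measurements and the gaps between broadcasts thus have a positive lower bound independent of time. In [12], such a bound is derived only for measurements.

**Remark 3.6.** For any given $\beta_1,\dots,\beta_6$, the condition $\sigma\le\sigma_0$ holds for all small $\alpha$. The parameters in [12] are likewise fixed by smallness conditions within the proof. We do not claim that either numerical range contains the other. Our constants are computed from one Lyapunov equation that depends only on the graph. The condition $\sum_iz_i(0)=0$ and the upper bound on $\gamma$ imposed in [12] are not needed in Theorem 3.4.

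**Remark 3.7.** The gap in [12] is the passage to inequality (20) there. The preceding line bounds the sampling error using $\|x\|$, whereas (20) uses $\|x-x^*\|$, and the same is done for $z$. This drops the term $\delta$. It is harmless when $\delta=0$, for instance when $\beta_1=\beta_5=0$. For positive $\beta_1$ and $\beta_5$, however, $\delta=0$ requires all optimal allocations to be equal and $x^*=d$.

## 4. EXAMPLES

This section shows that each of the two modified terms is an obstacle under the printed rule $\nu=0$. Take $N=2$, $m=1$, $a_{12}=1$ and $d=(1,-1)$, so that $Ld=2d$. Both examples satisfy Assumptions 2.1 and 2.2 and have $z_1(0)+z_2(0)=0$.

**Example 4.1 (no convergence when $\beta_1>0$).** Let $f_i(x_i)=\frac14(x_i-d_i)^2$, so that $x^*=d$. Start from $x(0)=(2,0)$ and $y(0)=z(0)=0$. We claim that $x(t)\not\to x^*$ for every choice of parameters with $\nu=0$ and $\beta_1>0$.

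By induction over the events, the two agents have identical trigger functions and update together, and

$$x=d+u1_2,\qquad\hat x=d+\hat u1_2,\qquad y=v1_2,\qquad z=0,$$

where

$$\dot u=-\tfrac12\hat u-v,\qquad\dot v=u,\qquad(u,v)(0)=(1,0).$$

From one measurement up to the next, $u^2+\hat uv+v^2$ has derivative zero. At the start of this interval it equals the positive definite form $u^2+uv+v^2$. By induction, $(u,v)\ne(0,0)$ at every measurement.

Suppose that the execution exists for all time and $u(t)\to0$. Since $|(L\hat x)_i|=2$, consecutive samples of $u$ differ by at least $2\alpha\beta_1$. As $u$ is continuous and convergent, there is a last measurement, at some time $t_*$. Afterwards $\ddot u=-u$, so $u\to0$ forces $u\equiv0$ on $[t_*,\infty)$. On this interval $\hat u=u(t_*)=0$ and $v=-\dot u-\frac12\hat u=0$. Thus $(u,v)(t_*)=(0,0)$, a contradiction.

So [12, Theorem 3.4] fails even if its positive parameters are allowed to depend on the initial state.

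**Example 4.2 (no uniform exponential estimate when $\beta_5>0$).** Let $f_i(x_i)=\frac12x_i^2$, so that $x^*=0$. For $0<\varepsilon\le\frac16$, start from

$$x(0)=\varepsilon d,\qquad y(0)=-\varepsilon d,\qquad z(0)=\tfrac12(1-3\varepsilon)d.$$

Until the first event after $t=0$, system (2) gives $\dot x=\dot y=0$ and $\dot z=2\varepsilon d$. Hence $e_x=e_y=0$ and $|e_z^i|=2\varepsilon t$, while the threshold for $|e_z^i|$ exceeds $\alpha\beta_5/2$. No event occurs in $(0,t_\varepsilon]$, where $t_\varepsilon=\alpha\beta_5/(4\varepsilon)$, so $\|x(t_\varepsilon)-x^*\|=\sqrt2\,\varepsilon$.

An estimate $\|x(t)-x^*\|\le Be^{-\kappa t}$, with $B,\kappa>0$ common to this bounded set of initial states, would give

$$\sqrt2\,\varepsilon\le Be^{-\kappa\alpha\beta_5/(4\varepsilon)}.$$

This is false for small $\varepsilon$. Setting $\beta_1=0$ alone therefore does not restore the estimate (23) of [12].

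## 5. CONCLUSIONS

For connected undirected graphs, strongly convex costs with Lipschitz gradients, and small trigger gains, the analysis of the algorithm of [12] reduces to an eigenvector test and the sum of two differential inequalities. The printed rule is Zeno-free and converges to a ball of radius $C\delta$ about the optimum, but it can fail to converge to the optimum itself. Exact exponential convergence holds once the two threshold terms responsible are removed or exponentially damped. Finding the largest admissible gains remains a question for further work.
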